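# Maintenance Policies for a Safety-Critical System under Hidden Sensor Deterioration and Drift

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the joint maintenance of a two-state system, which fails with probability $p$ per period, and a sensor whose deterioration is random and unobserved. Readings may be dependent. If a used sensor is always a sequential garbling of a new one, and a sensor costs at most twice as much as a system replacement, then an explicit policy has at most three times the optimal average cost.

For Gaussian drift with a $1/f^\alpha$ spectrum, we determine how the optimal average cost scales as $p\to0$. If $\alpha>1$, it is asymptotically optimal to ignore the sensor. If $\alpha<1$, the cost is $p^{1+o(1)}$. At $\alpha=1$ it is $p^{\gamma+o(1)}$, where $\gamma$ is an explicit function of the signal-to-noise ratio with two phase transitions. Beyond the first, policies that apply a constant or nonincreasing threshold to the posterior failure probability, and renew the sensor with the system, are suboptimal by a power of $1/p$. Beyond the second, we find the exact asymptotic cost. It is attained by placing a threshold on an estimate of the time already spent out of control.

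**Keywords:** Maintenance optimization; Hidden sensor deterioration; Flicker noise; Quickest change detection; Approximation guarantee

## 1 Introduction

A sensor that monitors a safety-critical system seldom announces its own decline. It may wear at a random rate, fail silently, or acquire a wandering bias. Its errors then persist from one reading to the next, and an unusual run of readings may indicate a fault in either the system or the sensor.

Van Oosterom, Maillart and Kharoufeh [19] coordinate system and sensor maintenance when a sensor's quality is a known function of its age and its readings are conditionally independent. They prove that it is optimal to inspect when the posterior failure probability passes an age-dependent threshold. They leave random deterioration and dependent readings open. With these features, the information state includes a belief about the sensor, whose dimension can be unbounded. We ask whether a simple policy can still be nearly optimal, how much such a sensor is worth, and whether posterior thresholds remain appropriate.

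### 1.1 Problem Description and Contributions

We keep the actions and costs of [19]. The system fails with probability $p$ per period and does not recover by itself. There are four results.

1. **A near-optimal policy.** Suppose that every used sensor can be simulated by adding noise, sequentially, to the readings of a new one. Inspect whenever the posterior risk accumulated since the last inspection exceeds the inspection cost. Replace the sensor after a fixed number of inspections, or with the system. If a sensor costs at most twice as much as a system replacement, this policy has at most three times the optimal average cost (Theorem 1). A similar bound holds with discounting.

2. **The worth of a drifting sensor.** For Gaussian linear drift satisfying a regularity condition, the exponent of the optimal average cost as $p\to0$ depends on one number $\kappa\in[0,\infty]$, the rate at which evidence of a failure grows in logarithmic time. We compute this exponent for every $\kappa$ (Theorem 2). Flicker ($1/f$) noise has $0<\kappa<\infty$. Transitions occur at $\kappa=1$ and $\kappa=\varphi^2$, where $\varphi=(1+\sqrt5)/2$.

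3. **An asymptotically optimal policy.** For $\varphi^2<\kappa<\infty$, we find the leading constant of the optimal cost and a policy with a closed-form threshold that attains it (Theorem 3).

4. **The failure of posterior thresholds.** For $1<\kappa<\infty$, consider thresholds on the posterior probability that are nonincreasing between inspections, with the sensor renewed whenever the system is. We compute the best exponent in this class and show that it is strictly worse than optimal (Theorem 4).

### 1.2 Related Literature

Genda and Jin [7] consider a multi-state system monitored by a sensor of declining accuracy. Liu et al. [13] track a degrading system and sensor with a Kalman filter and base replacement on predicted reliability. Our guarantees compare against all history-dependent policies. Our deterioration assumption uses a sequential form of Blackwell's order [2]; see Greenshtein [8] and de Oliveira [3].

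Balancing accumulated losses against a fixed cost is an established idea. It appears in online acknowledgment (Dooly et al. [6]), inventory control (Levi et al. [11]) and information purchase (Ma and Tzamos [15]). Theorem 1 applies it at two levels, in a setting where different policies receive different information.

Theorems 2–4 also concern quickest change detection. The general theories of Lai [10], Tartakovsky and Veeravalli [18] and Tartakovsky [17] assume that information about a change grows linearly in time. The last two prove that posterior thresholds are asymptotically optimal. The closest work is by Liang, Tartakovsky and Veeravalli [12], who allow nonlinear growth under a minimax criterion but explicitly exclude logarithmic growth. Our case $\kappa=\infty$ corresponds to their regime and is included for completeness. To our knowledge, the logarithmic case has not been solved before. The difficulty of detecting level shifts in a wandering process is familiar from Vander Wiel [20].

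Our proofs use the change of measure of Siegmund and Yakir [16] and a decomposition modeled on the spine method of Lyons, Pemantle and Peres [14]. The constant in Theorem 3 is of the type studied by Dieker and Yakir [5]. The transition at $\kappa=1$ is analogous to the freezing transition of Derrida and Spohn [4].

Section 2 gives the model, Section 3 the first three results, and Section 4 the comparison with posterior thresholds. Section 5 concludes. All proofs are in the Appendix.

## 2 Model Formulation

At time $0$ the system is in control and the sensor is new. Each period $t=1,2,\dots$ has four steps.

1. An in-control system goes out of control with probability $p\in(0,1)$, independently of the past. An out-of-control system stays out of control.
2. The sensor gives a reading.
3. An inspection may be made at cost $c_s>0$. It reveals the state of the system, which is replaced at cost $c_r\ge0$ if it is out of control. At an inspection the sensor may be replaced at cost $c_i\ge0$. Its condition is not revealed.
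4. If the system is still out of control, a cost $c_d$ is incurred.

For a policy $\delta$ and $\beta\in(0,1)$, let $v(\delta)=(1-\beta)\sum_t\beta^{t-1}E[\text{cost in period }t]$. For $\beta=1$, let $v(\delta)$ be the limit superior of the expected average cost. Let $v^*$ be the infimum over all randomized, history-dependent policies.

If $u_t$ is the probability of being out of control at step 4, then the probability of a system replacement in period $t$ is $p+(1-p)u_{t-1}-u_t$. Summing over $t$ gives

$$v(\delta)=pc_r+G(\delta),\qquad c:=c_d-(1-\beta+\beta p)c_r, \tag{1}$$

where $G$ is the same criterion with $(c_d,c_r)$ replaced by $(c,0)$. We write $G^*=v^*-pc_r$. We assume $c>0$, since otherwise it is optimal never to inspect.

A *sensor* specifies, for each age $t$, the conditional law of its reading $y_t$ given its earlier readings and the system states at ages $1,\dots,t$. Readings lie in a standard Borel space, and hidden variables are integrated out. A *used sensor* is the continuation of these laws after a given history of states and readings.

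**Definition 1 (Sequential garbling).** One sensor is a sequential garbling of another if there are stochastic kernels that produce $y'_t$ from $(y_1,\dots,y_t,y'_1,\dots,y'_{t-1})$ such that, for every sequence of system states, readings $y$ from the latter sensor yield readings $y'$ with the law of the former.

**Assumption 1.** Every used sensor is a sequential garbling of a new sensor.

**Remark 1.** The model of [19] satisfies Assumption 1. So do the following.

- *Hidden wear.* The observation matrix is $QX^{w_t}$, where $X$ is stochastic and $w_t$ is an unobserved random walk with nonnegative integer steps. To simulate a used sensor, draw its present wear $w$ from its conditional law and apply $X^w$ to each new reading.
- *Silent failure.* A stationary, memoryless sensor emits pure noise after an unobserved lifetime with nondecreasing hazard rate. Its residual life is distributed as the minimum of a new lifetime and an independent variable.
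- *Several sensors.* Any number of conditionally independent sensors satisfying the assumption may be combined, if they are replaced together.

Our main example is the *drifting sensor*

$$y_t=\mu\,\mathbf 1\{\text{out of control}\}+\sum_{j=1}^t f_{t-j}\,\xi_j ,\tag{2}$$

where $\mu>0$, $f_0>0$, and the $\xi_j$ are independent standard normal variables. The noise variance is nondecreasing in age, so individual readings deteriorate in the Blackwell order. Assumption 1 holds because a used sensor reads as a new one plus the effect of past shocks.

Define the *signature* $h$ of a failure by the formal power series identity

$$\sum_{n\ge0}h_nz^n=\frac{\mu}{(1-z)\sum_{n\ge0} f_nz^n},\qquad h_n=0\text{ for }n<0 .$$

Count time from an epoch at which the system is in control and its states over the current sensor's life are known. Let $\theta$ be the next failure time. Until that failure is repaired, inverting the filter in (2) turns the readings into

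$$Z_t=\xi_t+h_{t-\theta}. \tag{3}$$

The likelihood ratio at time $t$ for a failure at $s\le t$ is

$$\Lambda(s,t)=\exp\Big(\sum_{u\le t}h_{u-s}Z_u-I(t-s+1)\Big),\qquad I(n)=\tfrac12\sum_{j<n}h_j^2 .$$

**Assumption 2.** The sensor has the form (2), and $\kappa=\lim_n nh_n^2/2$ exists in $[0,\infty]$. If $0<\kappa<\infty$, then $h_n=\sqrt{2\kappa/n}\,(1+O(n^{-\eta}))$ for some $\eta>0$.

When $0<\kappa<\infty$, it follows that $I(n)=\kappa\log n+\text{constant}+o(1)$.

**Remark 2.** The standard model of $1/f^\alpha$ noise has $\sum f_nz^n=\sigma(1-z)^{-\alpha/2}$ (Kasdin [9]). It satisfies Assumption 2 with

$$\kappa=\infty\quad(0\le\alpha<1),\qquad \kappa=\frac{\mu^2}{2\pi\sigma^2}\quad(\alpha=1),\qquad \kappa=0\quad(\alpha>1).$$

The values $\alpha=0,1,2$ give white noise, flicker noise and a random walk.

## 3 Structural Results

### 3.1 A Near-Optimal Policy under Hidden Deterioration

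Let $\pi_t$ be the posterior probability, after the reading in period $t$, that the system is out of control. Let $t_0$ be the time of the last inspection, initially $0$, and put $K=1+\lfloor c_i/c_s\rfloor$. The *balancing policy* $\delta^B$ inspects at the first $t>t_0$ with

$$c\sum_{u=t_0+1}^t\beta^{u-t}\pi_u>c_s. \tag{4}$$

It replaces the sensor if it replaces the system, or if this is the sensor's $K$th inspection.

**Theorem 1.** *Under Assumption 1, for every $\beta\in(0,1]$,*

$$v(\delta^B)\le(2+1/\beta)\,v^*+p\,(c_i-2c_r)^+ .$$

*In particular, if $c_i\le2c_r$, the balancing policy has at most three times the optimal average cost.*

The policy needs the posterior probabilities but no forecast of the sensor's future and no dynamic program. Both numerical examples in [19] satisfy $c_i\le 2c_r$.

### 3.2 Optimal Cost under Drift

From now on $\beta=1$, the sensor and the costs are fixed, and $p\to0$.

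**Theorem 2.** *Suppose Assumption 2 holds.*

*(a) If $\kappa=0$, then $v^*\sim\sqrt{2c_sc_dp}$. Periodic inspection that ignores the sensor is asymptotically optimal.*

*(b) If $0<\kappa<1$, then $v^*=\Theta(\sqrt p)$.*

*(c) If $1\le\kappa\le\infty$, then $v^*=p^{\gamma+o(1)}$, where*

$$\gamma=\begin{cases}\dfrac1{1+2\sqrt\kappa-\kappa},&1\le\kappa\le\varphi^2,\\[2mm] 1-1/\kappa,&\varphi^2\le\kappa\le\infty.\end{cases}$$

The cost in (a) is the classical square-root law for inspection without a sensor (cf. Barlow et al. [1]). Thus random-walk drift of any fixed size removes the whole leading-order benefit of monitoring a sufficiently reliable system. This is true even if sensors are free. Under flicker noise, monitoring improves the exponent exactly when $\mu>\sqrt{2\pi}\,\sigma$.

### 3.3 Asymptotically Optimal Policy Structure

Let $\varphi^2<\kappa<\infty$ and $q=1-1/\kappa$. Counting time from the last inspection, define

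$$D_t=p\sum_{s=1}^t(t-s)\Lambda(s,t).$$

When $pt\to0$, Bayes' rule shows that $(1-\pi_t)D_t$ is asymptotic to the posterior mean of $(t-\theta)^+$, the time already spent out of control. The *downtime policy* $\delta^D$ inspects as soon as

$$cD_t\ge(\kappa-1)c_s,$$

or after $T_p=\lceil p^{-(1+q)/2}\rceil$ periods if that comes first. It replaces the sensor only with the system.

To state its cost, let $(\xi_u)_{u\in\mathbb Z}$ be independent standard normal variables, and set

$$U_j=\sum_{u\in\mathbb Z}(h_{u-j}-h_u)\xi_u,\qquad \rho_j=\exp\big(U_j-\tfrac q2\operatorname{Var}U_j\big),$$

$$w=\lim_n ne^{-I(n)/\kappa},\qquad H=w^q\,E\Bigg[\frac{\big(\sum_{j\in\mathbb Z}\rho_j\big)^q}{\sum_{j\in\mathbb Z}\rho_j^q}\Bigg].$$

**Theorem 3.** *Suppose Assumption 2 holds with $\varphi^2<\kappa<\infty$. Then $0<H<\infty$ and*

$$v^*\sim v(\delta^D)\sim\kappa H\,c_s^{1/\kappa}\Big(\frac{c_d\,p}{\kappa-1}\Big)^{1-1/\kappa}.$$

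Under flicker noise, a suspicion that has lasted $n$ periods takes on the order of $n$ further periods to resolve. Waiting is therefore cheap when the suspicion is recent and expensive when it is old. The statistic $D_t$ distinguishes these situations, and $\pi_t$ does not.

## 4 Cost of Using Posterior Thresholds

### 4.1 Heuristics

A *monotone threshold policy* is given by a nonincreasing function $\bar\pi:\{1,2,\dots\}\to[0,1]$, which may depend on $p$. With $t$ counted from the last inspection, it inspects when $\pi_t>\bar\pi(t)$. It replaces the sensor whenever it replaces the system, and it may do so at other inspections.

This class contains constant thresholds, with or without a maximum inspection interval. It also contains the policies of [19, Theorem 2(b)] that replace the sensor at every inspection. Let $v^{\rm th}$ be the infimum of the average cost over the class.

**Theorem 4.** *Suppose Assumption 2 holds with $1<\kappa<\infty$. Then $v^{\rm th}=p^{\gamma_{\rm th}+o(1)}$, where*

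$$\gamma_{\rm th}=\frac1{1+\chi},\qquad \chi=\max_{1/\kappa\le x\le1}\Big\{x-\frac{(\kappa x-1)^2}{4\kappa x}\Big\}.$$

*Moreover, $\gamma_{\rm th}<\gamma$. Hence $v^{\rm th}/v^*$ grows as a positive power of $1/p$.*

In the same range, Theorems 1 and 2 give $v(\delta^B)\le(3+o(1))v^*$ for every fixed $c_i$. Accumulating the posterior probabilities therefore restores the optimal order of cost.

### 4.2 Numerical Example

For flicker noise, Theorems 2 and 4 give the following exponents. A larger exponent means a lower cost.

| $\kappa$ | $\mu/\sigma$ | No sensor | Monotone threshold | Optimal |
|---|---|---|---|---|
| 1 | 2.51 | 0.500 | 0.500 | 0.500 |
| 2 | 3.54 | 0.500 | 0.533 | 0.547 |
| 3 | 4.34 | 0.500 | 0.600 | 0.667 |
| 4 | 5.01 | 0.500 | 0.696 | 0.750 |
| 9 | 7.52 | 0.500 | 0.887 | 0.889 |

## 5 Conclusions

Under a sequential Blackwell condition and a mild restriction on the sensor's price, a simple policy handles hidden deterioration within a constant factor. Monotone posterior thresholds have no such guarantee, even for Gaussian flicker noise. Among Gaussian power-law drifts, flicker noise separates sensors that are asymptotically worthless from those that achieve the best possible exponent.

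Several questions remain. We have not found the leading constant for $0<\kappa<1$, and for $1\le\kappa\le\varphi^2$ we have found only the exponent. Theorem 4 does not cover thresholds that oscillate in time. We also do not know whether the factor three is tight.

## Appendix

By (1), we work throughout with the reduced costs $(c,0)$ and the criterion $G$.

**Lemma 1.** *Suppose Assumption 1 holds and $\beta<1$. Put $V=\beta G^*/(1-\beta)$. Under any policy, given all states, readings and random choices through period $t$, the expected later cost, discounted to time $t$, is at least $V$.*

*Proof.* If the system is in control at the end of period $t$, the continuation is a policy for a new or used sensor. It can be run on a new sensor by garbling the readings until the first sensor replacement. The garbling is causal and gives the right law for every state sequence, so the joint law of states and actions is preserved. The cost is therefore at least $V$.

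If the system is out of control, every period through the next inspection costs at least $\min(c,c_s)$. This is at least $G^*$, because one may never inspect or always inspect. After that inspection the first case applies, and $G^*\sum_{j=1}^n\beta^j+\beta^nV=V$ for every $n\le\infty$. ∎

**Proof of Theorem 1.** Let $\theta$ be the first failure time. Let $y_1,y_2,\dots$ be the readings of the first sensor if nothing is ever replaced. Put $\tau_0=0$, and define $\tau_k$ by (4) with $t_0=\tau_{k-1}$ and

$$\pi_t=P(\theta\le t\mid y_1,\dots,y_t,\ \theta>\tau_{k-1}).$$

Let $N$ be the number of $k\in\{1,\dots,K\}$ with $\tau_{k-1}<\theta$. The policy $\delta^B$ inspects at $\tau_1,\dots,\tau_N$ and then regenerates. Put

$$\Psi=c_s\,E\sum_{k\le N}\beta^{\tau_k}.$$

*Cost of a cycle.* The inspections have expected discounted cost $\Psi$. Conditioning replaces each out-of-control indicator by $\pi_t$, so by (4) the operating cost is at most $\Psi/\beta$. Since $c_i\le Kc_s$, the cost of replacing the sensor at a $K$th inspection is at most $\Psi$. All other sensor replacements accompany system replacements and contribute at most $pc_i$ to $G(\delta^B)$.

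*Lower bound for $\beta<1$.* Run an arbitrary policy $\delta$ on the same $\theta$ and $y$, with independent randomization. Let $\nu$ be the first time it replaces the system or the sensor. We claim that its expected discounted cost through period $\nu\wedge\tau_N$ is at least $\Psi$.

For $k\le K$, let $A_k=\{\theta>\tau_{k-1},\ \nu>\tau_{k-1}\}$. On $A_k$, let $\iota_k$ be the first inspection of $\delta$ after $\tau_{k-1}$. Assign to $k$ the operating costs of the periods $t$ with $\tau_{k-1}<t\le\tau_k$ and $t<\iota_k$. If $\iota_k\le\tau_k$, also assign to $k$ the inspection cost at $\iota_k$. These costs are distinct for different $k$, and all are incurred by time $\nu\wedge\tau_N$.

On $\{\theta>\tau_{k-1}\}$, all inspections through $\tau_{k-1}$ find the system in control. So the event that period $t$ is assigned to $k$ is the intersection of $\{\theta>\tau_{k-1}\}$ with an event determined by $y_1,\dots,y_t$ and the randomization. We may therefore replace the assigned operating cost by $c\beta^t\pi_t$ without changing its expectation. After this replacement, index $k$ receives at least $c_s\beta^{\tau_k}$ on $A_k$. The inspection provides this amount if $\iota_k\le\tau_k$, and (4) provides it otherwise.

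If $A_k$ fails for some $k\le N$, then $\nu\le\tau_{k-1}<\theta$. Hence $\delta$ replaced its sensor at $\nu$ and paid $c_i\beta^\nu\ge(K-1)c_s\beta^\nu$. This covers all such indices, of which there are at most $K-1$. The claim follows.

Lemma 1 at the stopping time $\nu\wedge\tau_N$ now bounds the total discounted cost of $\delta$ below by $\Psi+VE\beta^{\tau_N}$. Taking the infimum over $\delta$ gives

$$V\,(1-E\beta^{\tau_N})\ge\Psi. \tag{5}$$

Summing over the cycles of $\delta^B$ yields

$$G(\delta^B)\le(2+1/\beta)G^*+pc_i. \tag{6}$$

*The case $\beta=1$.* The bound on the operating cost gives $E\tau_N\le1/p+Kc_s/c<\infty$. Keep the same $c$ and $\tau_k$, and repeat the lower bound with a discount factor $\beta'<1$. It remains valid because $\sum\beta'^{\,t}\pi_t\ge\beta'^{\,\tau_k}\sum\pi_t$ over $\tau_{k-1}<t\le\tau_k$. Let $\beta'\uparrow1$ in (5). The upper Abel limit of a bounded sequence is at most its upper Cesàro limit, so $G^*\ge c_sEN/E\tau_N$. The renewal-reward theorem gives (6).

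Finally, (1) and (6) give the theorem, because $1+1/\beta\ge2$. ∎

### Preliminaries for drifting sensors

Put $\lambda=pc/c_s$, and note that $c\to c_d$. The letter $C$ denotes constants that do not depend on $p$ or on time indices.

Let $Q$ be the law under which $Z_t=\xi_t$. Let $Q_s^a$ be the law under which $Z_t=\xi_t+ah_{t-s}$. The corresponding expectations are $E_Q$ and $E_s^a$. Let $\Lambda_a(s,t)$ be the likelihood ratio for the signature $ah$, so that $\Lambda_1=\Lambda$. Define

$$R_{a,t}=\sum_{s=1}^t\Lambda_a(s,t),\qquad R_t=R_{1,t},\qquad W_t=\sum_{u=1}^tR_u .$$

Let $\tau\ge1$ be a bounded, possibly randomized stopping time, and let $F\ge0$ be known at time $\tau$. Multiplying and dividing by $R_{a,\tau}$ gives

$$E_QF=\sum_sE_s^a\big[F/R_{a,\tau};\ \tau\ge s\big]. \tag{7}$$

**Lemma 2.** *Let $T=T(p)$ satisfy $pT\to0$.*

*(i) Let $1\le\tau\le T$ be a stopping time of $Z$. The policy that repeatedly inspects after $\tau$ periods, and replaces the sensor only with the system, has*

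$$G\le(1+o(1))\,c_s\,\frac{1+\lambda E_QW_{\tau-1}}{E_Q\tau}+pc_i .$$

*(ii) We have $G^*\ge(1-o(1))\,c_sL(T)/T$, where*

$$L(T)=\inf_{\mathcal T}E_Q\Big[|\mathcal T|+\lambda\sum_{1\le s\le t\le T}\Lambda(s,t)\mathbf 1\{\mathcal T\cap[s,t]=\emptyset\}\Big],$$

*and the infimum is over adapted, possibly randomized subsets of $\{1,\dots,T\}$. Moreover,*

$$L(T)\ge\inf_\tau E_Q\big[\mathbf 1\{\tau\le T\}+\lambda W_{(\tau-1)\wedge T}\big]\ge E_Q\min(1,\lambda W_T). \tag{8}$$

*Proof.* (i) By (3), the inspection cycles are independent and identically distributed. We have $E\tau\ge(1-p)^TE_Q\tau$ and

$$E(\tau-\theta)^+=\sum_{s\le t}p(1-p)^{s-1}E_Q[\Lambda(s,t);\tau>t]\le pE_QW_{\tau-1}.$$

Sensors are replaced at rate at most $p$. The renewal-reward theorem gives the bound.

(ii) Fix a policy. Consider $T$ consecutive periods entered with the system in control, and condition on the entire past, including the shocks. Representation (3) holds until the next repair. This remains true if the sensor is replaced while the system is in control.

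Let $\mathcal T$ be the set of times at which the policy would inspect if every inspection in the window found the system in control. Count inspection costs on $\{\theta>T\}$. On $\{\theta=s\}$, count the operating cost of period $t\ge s$ when $\mathcal T\cap[s,t]=\emptyset$. The expected cost of the window is then at least $\ell=(1-p)^Tc_sL(T)$.

Let $C_n$ be the expected cost of the first $n$ periods. Summing over the first $n$ overlapping windows gives $TC_{n+T}\ge\ell\,(n-C_n/c)$. Hence $G\ge\ell/(T+\ell/c)$. The choice $\mathcal T=\emptyset$ shows that $\ell/c\le pT^2=o(T)$. For (8), take $\tau=\min\mathcal T$. ∎

The next lemma compares every candidate failure time with the one selected in (7).

**Lemma 3.** *Let $0<\kappa<\infty$, fix $a>0$, and work under $Q_s^a$. For $s'\ne s$, put $r=|s'-s|$ and*

$$g_u=h_{u-s'}-h_{u-s}\mathbf 1\{u\ge s+2r\},\qquad M_t^{s'}=\exp\sum_{u\le t}\big(g_u\xi_u-g_u^2/2\big).$$

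*Then $M^{s'}$ is a positive martingale with mean one, and for $t\ge s'$,*

$$\Lambda(s',t)\le CM_t^{s'}\times\begin{cases}1,&t<s+2r,\\ \Lambda(s,t)/\Lambda(s,s+2r-1),&t\ge s+2r.\end{cases} \tag{9}$$

*Proof.* The martingale property is immediate. Put $k_u=h_{u-s}\mathbf 1\{u\ge s+2r\}$. Expanding the square gives

$$\log\Lambda(s',t)=\sum_{u\le t}(k_uZ_u-k_u^2/2)+\log M_t^{s'}+\sum_{u\le t}g_u(ah_{u-s}-k_u).$$

The first sum is the logarithm of the last factor in (9). It remains to bound $\sum_u|g_uh_{u-s}|$ uniformly in $r$.

For $u<s+2r$, one factor is $O(r^{-1/2})$, so these terms contribute at most $Cr^{-1/2}\sum_{j\le2r}j^{-1/2}\le C$. For $n=u-s\ge2r$, Assumption 2 gives $|g_u|\le C(rn^{-3/2}+n^{-1/2-\eta})$. These terms contribute at most $C\sum_{n\ge2r}(rn^{-2}+n^{-1-\eta})\le C$. ∎

Under $Q_s^a$ we may also write, for a standard Brownian motion $B$,

$$\log\Lambda(s,s+n-1)=B(2I(n))+(2a-1)I(n). \tag{10}$$

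**Lemma 4.** *Let $0<\kappa<\infty$, $a\ge1/2$ and $\varepsilon>0$, and put $\omega=(2a-1)\kappa$. With $Q_s^a$-probability tending to one as $T\to\infty$, uniformly in $s\le T$, the following hold for all $t\le T$, where $n=\max(1,t-s+1)$:*

$$R_t\le T^\varepsilon\max(T,n^\omega),\qquad \Lambda(s,t)\ge T^{-\varepsilon}n^\omega\ \text{ if }t\ge s .$$

*Proof.* By (10) and the maximal inequality, $\log\Lambda(s,t)=\omega\log n+O_P(\sqrt{\log T})$ uniformly for $s\le t\le T$. This gives the second bound. It also shows that, with probability tending to one, the last factor in (9) is always at most $T^{\varepsilon/3}\max(1,(n/r)^\omega)$.

The positive martingale $\sum_{s'\le T,\,s'\ne s}M^{s'}_t/r$ has mean $O(\log T)$, so it stays below $T^{\varepsilon/3}$ with probability tending to one. Now sum (9), using $r\max(1,(n/r)^\omega)\le\max(T,n^\omega)$. ∎

Lemmas 3 and 4 apply equally to the signature $qh$, whose parameter is $q^2\kappa$.

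**Proof of Theorem 2.** Inspecting every $T$ periods, without ever replacing the sensor, gives $G\le c_s/T+cpT/2$. Optimizing $T$ gives the upper bounds in (a) and (b).

*(a) Lower bound.* Let $s\le t\le T$ and $s'\le t'\le T$, and put $r=|s-s'|$. Under $Q$, the variables $\Lambda(s,t)$ and $\Lambda(s',t')$ have mean one and covariance

$$\exp\Big(\sum_{u\le t\wedge t'}h_{u-s}h_{u-s'}\Big)-1 .$$

Since $h_n=o(n^{-1/2})$, the absolute value of the exponent is at most $2I(T)=o(\log T)$. For $r\ge1$ it is also at most $\varepsilon_r(1+\log(T/r))$, where $\varepsilon_r\to0$ as $r\to\infty$. Use the first bound for bounded $r$ and the second for large $r$. The resulting bound on the absolute covariance, averaged over $s,s'\le T$, tends to zero.

Fix $A>0$ and an integer $m$. Take $T\sim A\lambda^{-1/2}$ divisible by $m$, and cut $\{1,\dots,T\}$ into $m$ equal cells. By Chebyshev's inequality, for every pair of cells $i<j$, the sum of $\Lambda(s,t)$ over $s$ in cell $i$ and $t$ in cell $j$ is $(1+o_P(1))(T/m)^2$.

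A set of $k\le m$ inspection times misses at least $m-k$ cells, which form at most $k+1$ runs. By the Cauchy–Schwarz inequality, at least $\frac12\big((m-k)^2/(k+1)-m\big)$ pairs of cells lie in a common run. Letting $p\to0$ and then $m\to\infty$, we obtain for $L(T)$ the asymptotic lower bound

$$\min_{k\ge0}\Big\{k+\frac{A^2}{2(k+1)}\Big\}\ge\sqrt2A-1 .$$

Apply Lemma 2(ii) and let $A\to\infty$. This gives $G^*\ge(1-o(1))c_s\sqrt{2\lambda}$.

*(b) Lower bound.* Choose $\kappa_1\in(\kappa,1)$, fix $s\le t\le T$, and work under $Q_s^1$. Reverse the Brownian motion in (10) at time $2I(t-s+1)$. A Brownian motion with negative drift has a finite supremum. So there is a random $\Xi\ge1$, tight uniformly in $s,t,T$, such that $\Lambda(s,t)\le\Xi T^{\kappa_1}$ and the last factor in (9) is at most $\Xi(T/r)^{\kappa_1}$ for all $r\le T$. Hence

$$R_t\le C\,\Xi\,\Big(T^{\kappa_1}+\sum_{s'\le T,\,s'\ne s}(T/r)^{\kappa_1}M_t^{s'}\Big).$$

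The bracket has mean $O(T)$, so $Q_s^1(R_t\le C'T)\ge1/2$ for some constant $C'\ge1$.

Take $T=\lceil\lambda^{-1/2}\rceil$. By (7),

$$E_Q\min(1,\lambda TR_t)=\sum_{s\le t}E^1_s\min(1/R_t,\lambda T)\ge\frac{t}{2C'T}.$$

Averaging over $t\le T$ and using concavity gives $E_Q\min(1,\lambda W_T)\ge1/(4C')$. Lemma 2(ii) completes the proof of (b).

*(c) Upper bound.* Let $0<q\le1$. For each $s$, split the values of $t-s+1$ into blocks $[n,2n)$ with $n=1,2,4,\dots$. Given the data at time $s+n-1$, the sum of $\Lambda(s,t)$ over such a block has conditional mean $n\Lambda(s,s+n-1)$ under $Q$. Subadditivity of $x^q$ and Jensen's inequality give

$$E_QW_T^q\le T\sum_{n=1,2,4,\dots\le T}n^qe^{-q(1-q)I(n)}. \tag{11}$$

For $\kappa<\infty$, choose $q=\max(\kappa^{-1/2},\,1-1/\kappa)$. The first term is the maximum exactly when $\kappa\le\varphi^2$. In both cases, substitution shows that

$$1+q-q(1-q)\kappa=q/\gamma\ge1,\qquad \zeta:=1+(2q-1)\kappa=q^2\kappa/\gamma>1,\qquad q^2\kappa\ge1. \tag{12}$$

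Thus the right side of (11) is $T^{q/\gamma+o(1)}$. For $T=\lceil\lambda^{-\gamma+\varepsilon}\rceil$, Markov's inequality gives $Q(\lambda W_T>1)\to0$.

Let $\tau=T\wedge\min\{t:\lambda W_t>1\}$. Then $\lambda W_{\tau-1}\le1$ and $E_Q\tau\sim T$. Lemma 2(i) gives $G^*=O(\lambda^{\gamma-\varepsilon})$. For $\kappa=\infty$, the right side of (11) is $O(T)$ for every $q<1$, and the same argument gives $G^*\le p^{1-o(1)}$.

*(c) Lower bound.* For $\kappa=\infty$, use $L(1)\ge E_Q\min(1,\lambda\Lambda(1,1))\sim\lambda$.

For $\kappa<\infty$, take $T=\lceil\lambda^{-1/(\zeta-\varepsilon)}\rceil$ with $0<\varepsilon<\zeta-1$. Apply Lemma 4 to $h$ with $a=q$, and to $qh$ with $a=1$. Uniformly in $s\le T/2$, with $Q_s^q$-probability tending to one,

$$W_T\ge\sum_{t=s}^T\Lambda(s,t)\ge T^{\zeta-\varepsilon}\ge1/\lambda,\qquad R_{q,T}\le T^{q^2\kappa+\varepsilon}.$$

By (7) and (8), $L(T)\ge(\frac12-o(1))T^{1-q^2\kappa-\varepsilon}$. Since $\varepsilon$ is arbitrary, Lemma 2(ii) and (12) give $G^*\ge p^{\gamma+o(1)}$. ∎

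### The exact constant

Assume now that $\varphi^2<\kappa<\infty$ and $q=1-1/\kappa$. Then $q^2\kappa>1$, or equivalently $1/(\kappa-1)<q$. Fix $\psi$ strictly between $1/(\kappa-1)$ and $q$, and put

$$n_0=\lceil\lambda^{-\psi}\rceil,\qquad Y_t=cD_t/c_s=\lambda\sum_{s\le t}(t-s)\Lambda(s,t),\qquad S_t=\lambda^qR_{q,t}.$$

Under $Q$, the conditional mean of $Y_{t+1}-Y_t$ is $\lambda R_t$, and $Y_1=0$. Hence

$$E_QY_\tau=\lambda E_QW_{\tau-1} \tag{13}$$

for bounded stopping times $\tau\ge1$. With $n=t-s+1$, we also have

$$\big(n\Lambda(s,t)\big)^q=\big(ne^{-I(n)/\kappa}\big)^q\Lambda_q(s,t). \tag{14}$$

In particular, $Y_t^q\le CS_t$.

For fixed $j$, the sequence $(h_{u-j}-h_u)_u$ is square summable, and $I(n-j)-I(n)\to0$. It follows that $\sum_u(h_{u-j}-h_u)h_u=-\frac12\operatorname{Var}U_j$. Therefore, under $Q_s^q$, almost surely as $t\to\infty$,

$$\frac{\Lambda(s+j,t)}{\Lambda(s,t)}\to\rho_j,\qquad\frac{\Lambda_q(s+j,t)}{\Lambda_q(s,t)}\to\rho_j^q, \tag{15}$$

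where $\rho_j$ is formed from the shocks $(\xi_{s+u})_u$.

The proofs of (9) and (15) remain valid when time is indexed by all integers. Applying (9) to $qh$ gives $\rho_j^q\le CM_\infty^{s+j}/\Lambda_q(s,s+2|j|-1)$ for $j\neq0$, where $EM^{s+j}_\infty\le1$. By (10) for $qh$,

$$\Lambda_q(s,s+2r-1)=r^{q^2\kappa+o(1)}\quad\text{almost surely as }r\to\infty. \tag{16}$$

Since $q^2\kappa>1$, it follows that $\sum_j\rho_j^q<\infty$ almost surely. Define

$$\Gamma_{J,s}=w^q\Big(\sum_{|j|\le J}\rho_j\Big)^q\Big/\sum_{|j|\le J}\rho_j^q\ \in(0,w^q].$$

Its mean $H_J$ converges to $H\in(0,w^q]$ as $J\to\infty$. Note that $\Gamma_{J,s}$ depends only on the shocks at times $s-J$ and later.

**Lemma 5.** *Fix $A>0$ and $\varepsilon\in(0,1)$. For every sufficiently large $J$, and then all sufficiently small $\lambda$, the following hold with $Q_s^q$-probability at least $1-\varepsilon$ whenever $J<s\le A\lambda^{-q}$:*

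$$|Y_t^q-\Gamma_{J,s}S_t|\le\varepsilon(1+S_t)\qquad\text{for all } s\le t\le s+n_0, \tag{17}$$

$$Y_t\ge1/\varepsilon\qquad\text{for all } s+\varepsilon n_0\le t\le s+n_0. \tag{18}$$

*Proof.* By (10), the term of $Y_t$ with index $s$ is $\lambda n^{\kappa-1+o(1)}$ almost surely as $n=t-s+1\to\infty$. The law of the error term does not depend on $s$ or $\lambda$. Since $\psi(\kappa-1)>1$, this proves (18).

Split $Y_t$ and $S_t$ into near parts, with indices $|s'-s|\le J$, and far parts. By (14) and (15), $(Y_t^{\rm near})^q/S_t^{\rm near}\to\Gamma_{J,s}$ as $t-s\to\infty$. The law of this ratio process does not depend on $s>J$ or on $\lambda$. For bounded $t-s$, its numerator and denominator are both $O_P(\lambda^q)$. So for fixed $J$, the near parts satisfy (17) with any prescribed tolerance, with probability tending to one.

By (14), $0\le Y_t^q-(Y_t^{\rm near})^q\le CS_t^{\rm far}$. It therefore suffices to show that $S_t^{\rm far}/(1+S_t)$ is uniformly small with high probability. Applying (9) to $qh$ gives, for $s\le t\le s+n_0$,

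$$S_t^{\rm far}\le C\lambda^q\sum_{s'}M_t^{s'}+CS_t\sum_{s':\,r>J}\frac{M_t^{s'}}{\Lambda_q(s,s+2r-1)}, \tag{19}$$

where $1\le s'\le s+n_0$ and $s'\ne s$ in both sums.

Choose $\kappa_2\in(1,q^2\kappa)$. By (16), every denominator in (19) exceeds $r^{\kappa_2}$ with probability tending to one as $J\to\infty$. The positive martingale $\sum_{r>J}r^{-\kappa_2}M_t^{s'}$ has mean $O(J^{1-\kappa_2})$. By the maximal inequality, the second sum in (19) is therefore small for all $t$, with high probability, when $J$ is large.

The process $\lambda^q\sum_{s'}M^{s'}_t$ is a positive martingale whose value at time $s-1$ is $\lambda^q(R_{q,s-1}+n_0)$. We have $\lambda^qn_0\to0$. Put $z=(q^2\kappa)^{-1/2}\in(0,1)$. Before time $s$ the law is $Q$, and

$$E_QR_{q,s-1}^z\le\sum_{n<s}e^{-z(1-z)q^2I(n)}\le C\sum_{n\le A\lambda^{-q}}n^{1-1/z}=o(\lambda^{-qz}),$$

because $2-1/z<z$. So the value of the martingale at time $s-1$ tends to zero in probability, uniformly in $s$. By the conditional maximal inequality, so does its subsequent supremum. This proves (17). ∎

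**Proof of Theorem 3.** Put $b=\kappa-1$ and

$$C_q=\min_{y>0}\frac{1+y}{y^q}=\frac{1+b}{b^q}.$$

We must show that both $G^*$ and $G(\delta^D)$ are asymptotic to $c_sC_qH\lambda^q$.

*Lower bound.* Take $T=n_0$ in Lemma 2(ii). For a stopping time $\tau$, let $\tau'=\tau\wedge T$ and $F=\mathbf 1\{\tau\le T\}+Y_{\tau'}$. By (8) and (13), $L(T)\ge\inf_\tau E_QF$.

If $Q(\tau\le T)\ge\varepsilon$, then $E_QF\ge\varepsilon$, which exceeds $C_qHT\lambda^q$ for small $\lambda$. Otherwise, let $J<s\le(1-\varepsilon)T$. With $Q_s^q$-probability at least $1-2\varepsilon$, we have $\tau'\ge s$ and both (17) and (18) hold. On this event, either $\tau\le T$ or $Y_{\tau'}\ge1/\varepsilon$. Hence $F\ge(1+Y_{\tau'})/(1+\varepsilon)$. By (17),

$$(\Gamma_{J,s}-\varepsilon)S_{\tau'}\le Y_{\tau'}^q+\varepsilon\le(1+Y_{\tau'})(C_q^{-1}+\varepsilon).$$

So $F/S_{\tau'}\ge C_q\Gamma_{J,s}-O(\varepsilon)$ on this event. Since $\Gamma_{J,s}$ is bounded, (7) gives

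$$E_QF=\lambda^q\sum_sE_s^q[F/S_{\tau'};\ \tau'\ge s]\ge T\lambda^q\big(C_qH_J-O(\varepsilon)\big)$$

for small $\lambda$. Letting $\lambda\to0$, $J\to\infty$ and $\varepsilon\to0$ in this order yields $G^*\ge(1-o(1))c_sC_qH\lambda^q$.

*Upper bound.* Let $\tau=T_p\wedge\min\{t:Y_t\ge b\}$. By Lemma 2(i) and (13), it suffices to prove that

$$E_QY_\tau\le b+o(1),\qquad \liminf_{p\to0}\lambda^qE_Q\tau\ge b^q/H. \tag{20}$$

For the first inequality, write $n=t-s+1$ and $X_t^s=\lambda n\Lambda(s,t)$. Then

$$Y_{t+1}-Y_t=\sum_{s\le t}X_t^s\big(e^{h_nZ_{t+1}-h_n^2/2}-1+1/n\big).$$

Given the past, this increment has $L^4(Q)$ norm at most $C\sum_sX_t^sn^{-1/2}$. On $\{t<\tau\}$ we have $\sum_{s<t}X_t^s\le2b$, and $E_Q(X_t^t)^4=O(\lambda^4)$. Jensen's inequality therefore gives

$$E_Q\big[(Y_{t+1}-Y_t)^4;\ t<\tau\big]\le C\lambda^4+C\sum_{s<t}n^{-2}E_QX_t^s\le C\lambda\log T_p .$$

Summing over $t<T_p$ bounds the fourth moment of $(Y_\tau-b)^+$ by $C\lambda T_p\log T_p$, which tends to zero.

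For the second inequality, let $T=\lfloor A\lambda^{-q}\rfloor$, which is less than $T_p$ for small $p$. By (7),

$$Q(\tau\le T)=\lambda^q\sum_{s\le T}E_s^q\big[1/S_\tau;\ s\le\tau\le T\big].$$

On $\{\tau\le T\}$ we have $Y_\tau\ge b$, so $1/S_\tau\le C$. Suppose also that $J<s\le\tau$, that $\varepsilon$ is small, and that the event of Lemma 5 occurs. Then (18) gives $\tau\le s+n_0$, and (17) gives $1/S_\tau\le b^{-q}\Gamma_{J,s}+O(\varepsilon)$.

The event $\{\tau\ge s-J\}$ is independent of $\Gamma_{J,s}$ and has the same probability under $Q_s^q$ as under $Q$. So the $s$th expectation is at most $b^{-q}H_J\,Q(\tau\ge s-J)+O(\varepsilon)$. Sum over $s$, and add Markov's bound $Q(\tau>T)\le\lambda^qE_Q\tau/A$. This gives

$$1\le\lambda^qE_Q\tau\,\big(b^{-q}H_J+1/A\big)+O(A\varepsilon)+O(J\lambda^q).$$

Letting $\lambda\to0$, $J\to\infty$, $\varepsilon\to0$ and $A\to\infty$ in this order proves (20). ∎

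### Posterior thresholds

**Proof of Theorem 4.** Under a monotone threshold policy, (3) shows that the lengths and downtimes of the inspection cycles are independent and identically distributed. Let $\tau$ be the length of a cycle. The posterior odds are

$$O_t=\frac{\pi_t}{1-\pi_t}=\sum_{s\le t}p(1-p)^{s-1-t}\Lambda(s,t).$$

Thus $O_t\ge pR_t$ always, and $O_t\le2pR_t$ when $pt$ is small. Let $b(t)$ be the threshold expressed in odds.

*Upper bound.* Let $T=\lceil\lambda^{-\gamma_{\rm th}}\rceil$. Take $b(t)=4pT$ for $t<T$ and $b(t)=0$ for $t\ge T$. Replace the sensor only with the system.

Under $Q$, the process $R_t$ is a submartingale with mean $t$. Hence $Q(\tau<T)\le1/2$ and $E_Q\tau\ge T/2$. On $\{\tau>t\}$ we have $\Lambda(s,t)\le4T$, so

$$E_QW_{\tau-1}\le T\sum_{n\le T}Q_1^1\big(\Lambda(1,n)\le4T\big).$$

For $n=T^x$ with $1/\kappa\le x\le1$, the Gaussian tail bound and (10) show that the summand is at most $T^{-(\kappa x-1)^2/(4\kappa x)+o(1)}$, uniformly in $x$. Smaller values of $n$ contribute at most $T^{1/\kappa}\le T^\chi$ to the sum. Therefore $E_QW_{\tau-1}\le T^{1+\chi+o(1)}$, and Lemma 2(i) gives $v^{\rm th}\le p^{\gamma_{\rm th}+o(1)}$.

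*Lower bound.* Put $m=E(\tau\wedge\theta)$ and $\Delta=E(\tau-\theta)^+$. Then

$$m=\sum_{t\ge0}(1-p)^tQ(\tau>t)\le\min(1/p,\ E_Q\tau).$$

The renewal-reward theorem gives

$$G\ge\frac{c_s+c\Delta}{m+\Delta}\ge\min\Big\{\frac c2,\ \frac{c_s+c\Delta}{2m}\Big\}, \tag{21}$$

where the middle term is read as $c$ if $\Delta=\infty$. Since $\gamma_{\rm th}\ge1/2$, this settles the case $m\le p^{-1/2}$. Assume that $m>p^{-1/2}$, and fix a small $\varepsilon>0$.

We first show that $b(\lceil m/2\rceil)>pm^{1-\varepsilon}$ for small $p$. Let $d=\lceil m^{(1-\varepsilon/2)/\kappa}\rceil$. By Lemma 4, $R_d=d^{\kappa+o_P(1)}$ under $Q_s^1$, uniformly in $s\le d/2$. So (7) gives

$$Q(R_d>m^{1-\varepsilon})\ge d^{1-\kappa-o(1)} .$$

Cut the time after $\lceil m/2\rceil$ into windows of length $d$. Under $Q$, the candidate failure times within each window give independent copies of $R_d$. If $b(\lceil m/2\rceil)\le pm^{1-\varepsilon}$, monotonicity forces an inspection by the end of the first window whose copy exceeds $m^{1-\varepsilon}$. Then $E_Q\tau\le\lceil m/2\rceil+d^{\kappa+o(1)}<m$, a contradiction.

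Now let $T=\lfloor m^{1-3\varepsilon}\rfloor$, so that $pT\to0$. By the bound just proved and monotonicity, no inspection occurs at a time $t\le T$ with $R_t\le T^{1+\varepsilon}$. Let $x$ attain the maximum defining $\chi$, and put

$$n=\lfloor T^x/2\rfloor,\qquad a=\tfrac12\Big(1+\frac1{\kappa x}\Big),$$

so that $(2a-1)\kappa=1/x$. By Lemma 4, $Q_s^a(\tau\ge s+n)\to1$ uniformly in $s\le T/2$.

On the data through time $s+n-1$, and with $B$ as in (10),

$$\frac{dQ_s^1}{dQ_s^a}=\exp\big((1-a)B(2I(n))-(1-a)^2I(n)\big).$$

With $Q_s^a$-probability tending to one, this is at least $T^{-(1-a)^2\kappa x-\varepsilon}$. Since $(1-a)^2\kappa x=(\kappa x-1)^2/(4\kappa x)$, we obtain

$$\Delta\ge\sum_{s\le T/2}p(1-p)^{s-1}\,n\,Q_s^1(\tau\ge s+n)\ge pT^{1+\chi-2\varepsilon}$$

for small $p$. The second term of the minimum in (21) is therefore at least a constant times

$$1/m+pm^{\chi-O(\varepsilon)}\ge p^{\gamma_{\rm th}+O(\varepsilon)}.$$

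All these estimates are uniform over threshold functions, so $v^{\rm th}\ge p^{\gamma_{\rm th}+o(1)}$.

*Strict inequality.* Let $x=\min\{1,\ \kappa/(\kappa-1)^2\}$, so that $\kappa x>1$. Substitution in the two cases of Theorem 2(c) gives $1/\gamma-1=x-(\sqrt{\kappa x}-1)^2$. Moreover,

$$\frac{(\kappa x-1)^2}{4\kappa x}=(\sqrt{\kappa x}-1)^2\Big(\frac{\sqrt{\kappa x}+1}{2\sqrt{\kappa x}}\Big)^2<(\sqrt{\kappa x}-1)^2 .$$

Hence $\chi>1/\gamma-1$, which means that $\gamma_{\rm th}<\gamma$. ∎
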